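# Automatic differentiation of general linear methods for optimal control: the order of the forward integration suffices

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the recursive discretization of smooth optimal control problems without control or state constraints. Time integrators usually lose order in this setting unless their coefficients satisfy additional conditions. We show that the loss can be avoided without changing these coefficients and without altering the derivatives computed by Automatic Differentiation (AD). We rescale time so that the right-hand side vanishes at both ends of the interval. The control is a spline of maximal smoothness with a fixed, sufficiently large number of time steps per knot interval. Suppose that a strongly stable general linear method then computes final states with order $p\ge2$, and that the spline order is at least $p$. We prove that the exact discrete gradient converges with order $p$ in the maximum norm. Near every smooth minimizer with a coercive second derivative, so do the discrete optimal control and the adjoint. The condition on the final state is also necessary. It holds for methods of classical order $p$, whatever the signs of their weights, and even for methods of effective order $p$. In contrast, on uniform grids without the rescaling, no linear parametrization of the control restores the order of the classical Runge-Kutta method. The same holds for every strongly stable linear multistep method of order at least two with Runge-Kutta starting values.

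**Keywords** Optimal control · Automatic differentiation · General linear methods · Discrete adjoints · Order reduction

## 1 Introduction

Direct methods for optimal control replace the control by finitely many parameters and the state equation by a time integration. In the *recursive discretization*, these parameters are the only optimization variables. One run of the integrator evaluates the objective, and the reverse mode of AD returns its exact gradient at a small multiple of that cost [9]. One would like to take any integrator that performs well in simulation and obtain optimal controls of the same order. In general, this fails.

For Runge-Kutta methods, Hager [10] treated the stage controls as independent variables. He proved convergence of order up to four for the state, the adjoint and a post-processed control. His theorem requires positive weights and, from order three on, additional order conditions. Bonnans and Laurent-Varin [3] derived these conditions for arbitrary order from the theory of symplectic partitioned methods, see also [18].

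The situation is worse for multistep methods. Their discrete adjoints are in general inconsistent [17]. For BDF methods, Beigel et al. [2] proved convergence in a weak sense and in the interior of the time interval. Albi, Herty and Pareschi [1] report a loss of order for Adams methods. Lang and Schmitt [14, 15] therefore construct special Peer methods with adjoint order conditions and separate starting and end steps. In [15], they describe the high-order approximation of adjoints by multistep methods in the discretize-then-optimize approach as apparently unsolved.

Our starting point is the paper of Walther [22], in which the stage controls are interpolated, for instance by cubic splines. For a fixed control and explicit Runge-Kutta methods of order at most four with positive weights, she showed that the adjoint generated by AD needs no additional order conditions. Sandu [16] treats discrete Runge-Kutta adjoints of arbitrary order. The analysis in [22] yields no order for the gradient that AD returns, and it does not address the discrete optimal control. One may thus ask whether interpolating the control removes the additional conditions for the optimization problem itself.

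We show that it does so after a change of the time variable, and for a much larger class of integrators. We consider smooth problems without constraints, strongly stable general linear methods, and spline controls with a knot at every $M$-th grid point. The number $M$ does not depend on the step size, and $M=1$ or $M=2$ suffices for many common methods. Our main result is an equivalence. The discrete optimal controls converge with order $p$ in the maximum norm, near all smooth minimizers with a coercive second derivative, if and only if the integrator computes final states with order $p$.

It follows that Adams-Bashforth methods yield optimal controls of any order with one evaluation of the right-hand side per step. The optimal control may even have a higher order than the classical order of the integrator. We also prove that the change of time cannot simply be omitted. On a uniform grid, the classical Runge-Kutta method with cubic splines has order at most three, and one of the third-order schemes in [22] has order at most one.

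Several ingredients are classical. Spline controls and an inner product built from the Runge-Kutta weights were used by Schwartz and Polak [19]. Transformations that flatten an integrand at the end points are a standard device in quadrature [20]. We also use the Strang-Fix property of B-splines [21], expansions in the manner of Hairer and Lubich [11], and the decay of inverses of band matrices [7]. Our contribution rests on the following observation. The stage errors of the discrete gradient are large, but the forward order forces their sum at equal times to be small. Up to higher-order terms, a smooth spline sees only this sum, except at the two ends of the interval. There, the change of time suppresses the errors.

Section 2 introduces the continuous problem and the change of time, and Section 3 the discretization. The gradient generated by the reverse mode is analyzed in Section 4. Section 5 contains the main result on optimal controls. Section 6 proves the order reduction on uniform grids, and Section 7 concludes.

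## 2 The continuous optimal control problem and its derivatives

We consider the problem

$$\text{Minimize}\quad J(u)=\varphi(y(t_f))\quad\text{s.t.}\quad \frac{dy}{dt}=f(t,y,u),\quad y(0)=y^0, \tag{1}$$

with $y(t)\in\mathbb R^d$, $u(t)\in\mathbb R^m$ and infinitely differentiable functions $f$ and $\varphi$. A control is called *smooth* if it belongs to $C^\infty[0,t_f]$ and its state exists on $[0,t_f]$. The sensitivity $\sigma$ in a direction $v$ and the adjoint $\lambda$ solve

$$\frac{d\sigma}{dt}=f_y\sigma+f_uv,\quad \sigma(0)=0,\qquad -\frac{d\lambda}{dt}=f_y^T\lambda,\quad \lambda(t_f)=\nabla\varphi(y(t_f)). \tag{2}$$

With the gradient $g=f_u^T\lambda$ and the second derivative $f''$ of $f$ with respect to $(y,u)$, one has

$$DJ(u)v=\nabla\varphi^T\sigma(t_f)=\int_0^{t_f}g^Tv\,dt,$$

$$D^2J(u)(v,v)=\nabla^2\varphi\,[\sigma(t_f),\sigma(t_f)]+\int_0^{t_f}\lambda^Tf''[(\sigma,v),(\sigma,v)]\,dt. \tag{3}$$

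We call a smooth control $u^*$ a *regular minimizer* if its gradient vanishes and, for some $\alpha>0$,

$$D^2J(u^*)(v,v)\ge\alpha\int_0^{t_f}|v|^2dt\qquad\text{for all }v\in L^2. \tag{4}$$

Testing (4) with functions concentrated on short intervals shows that $Q=\lambda^Tf_{uu}$ satisfies $Q(t)\succeq\alpha I$ along $u^*$.

Now fix an integer $p\ge2$ and substitute $t=\theta(\tau)=\int_0^\tau w$, where

$$w(\tau)=\omega(\tau)\,\tau^{p-1}(1-\tau)^{p-1},\qquad \int_0^1w\,d\tau=t_f. \tag{5}$$

Here $\omega$ is any smooth positive function, for example a constant. From now on, functions of $t$ are regarded as functions of $\tau\in[0,1]$ and are extended smoothly a little beyond this interval. The state equation becomes

$$\frac{dy}{d\tau}=w(\tau)f(\tau,y,u). \tag{6}$$

The maximum norm $\|\cdot\|_\infty$ is not affected, and the $L^1$ and $L^2$ norms with respect to $t$ are

$$\|v\|_1=\int_0^1w|v|\,d\tau,\qquad \|v\|^2=\int_0^1w|v|^2d\tau .$$

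We write $\rho(\tau)=\min\{|\tau|,|1-\tau|\}$, and $w^+$ denotes the function that equals $w$ on $[0,1]$ and zero elsewhere.

## 3 The discrete optimal control problem

Consider a general linear method with coefficient matrices $A,U,B,V$ and real nodes $c_1,\dots,c_s$, see [6, 12]. All coefficient matrices and vectors act blockwise on tuples of vectors in $\mathbb R^d$. We assume throughout that the method is consistent and *strongly stable*. That is, $1$ is a simple eigenvalue of $V$, all other eigenvalues lie in the open unit disc, and there are vectors $e,\ell$ with

$$Ve=e,\quad \ell^TV=\ell^T,\quad \ell^Te=1,\quad Ue=\mathbf 1,\quad \sum_jb_j=1\ \text{ for }b=B^T\ell. \tag{7}$$

A Runge-Kutta method has $V=e=\ell=1$, and $b$ is its weight vector. A linear multistep method has one stage with $c_1=b_1=1$, and it carries past values of the state and of $h$ times the right-hand side.

Let $h=1/N$, $\tau_n=nh$, $\tau_{nj}=(n+c_j)h$, $w_{nj}=w^+(\tau_{nj})$ and $u_{nj}=u(\tau_{nj})$. Let $n_0\ge0$ be the smallest integer with $-n_0\le c_j\le1+n_0$ for all $j$. Terms with $w_{nj}=0$ are omitted, so that the control is needed only inside $[0,1]$.

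**Algorithm 1: Integration of the state equation**

> $z_{-n_0}=e\,y^0$
>
> For $n=-n_0,\dots,N+n_0-1$
>
> $\qquad Y_n=Uz_n+hAF_n,\qquad F_{nj}=w_{nj}f(\tau_{nj},Y_{nj},u_{nj})$
>
> $\qquad z_{n+1}=Vz_n+hBF_n$
>
> $y_h=\ell^Tz_{N+n_0},\qquad J_h(u)=\varphi(y_h)$

No starting procedure is required. Since $V^n\to e\ell^T$, the output $y_h$ is the value that the method would approach by stepping on with a vanishing right-hand side. For implicit methods, we take the solution $Y_n$ close to $Uz_n$. The only accuracy requirement concerns pure simulation:

**(P)** For every smooth initial value problem $dy/dt=f(t,y)$ whose solution exists on $[0,t_f]$, Algorithm 1 yields $y_h=y(t_f)+\mathcal O(h^p)$.

This condition follows from order $p$ in the usual sense. Indeed, let the method have order $p$ relative to a starting procedure given by a B-series [6, 12], and let the $c_j$ be the nodes obtained by treating time as a state. For the smooth extension of (6), the global error relative to the starting procedure is $\mathcal O(h^p)$. At distance $\mathcal O(h)$ from an end point $i\in\{0,1\}$, the $y$-part of an elementary differential of order $k\le p$ is $\mathcal O(h^{p-k})$ by (5). Hence the starting procedure returns $e\,y(i)+\mathcal O(h^p)$ there. Replacing $w$ by $w^+$ changes a bounded number of steps by $\mathcal O(h^p)$, and (P) follows from stability. The argument includes Runge-Kutta methods of *effective* order $p$ [5], without any pre- or post-processing.

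Next, we describe the controls. Fix integers $r\ge p$ and $M\ge1$, let $N$ be a multiple of $M$, and put $H=Mh$. Let $\psi$ be the cardinal B-spline of degree $r-1$ with support $[0,r]$. The control space $\mathcal S_h$ consists of the functions

$$v=\sum_{k=1-r}^{N/M-1}v_k\psi_k\quad\text{on }[0,1],\qquad \psi_k(\tau)=\psi(\tau/H-k),$$

with vector coefficients $v_k$. The discrete problem is to minimize $J_h$ over $\mathcal S_h$. Constants below may depend on the problem, the method, $w$, $r$ and $M$, but not on $h$. The symbol $\asymp$ denotes equivalence up to such constants.

Put $\mu_k=\|\psi_k\|_1$. From (5), one obtains

$$\mu_k\asymp H(\rho(\tau)+H)^{p-1}\quad(\tau\in\operatorname{supp}\psi_k),\qquad \mu_l/\mu_k\le C(1+|k-l|)^{p-1}. \tag{8}$$

On each knot interval, the $r$ nonzero B-splines form a basis of the polynomials of degree less than $r$. On the middle half of the interval, $w$ is comparable to its maximum over the interval. Therefore, every $v\in\mathcal S_h$ satisfies

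$$\|v\|_\infty\asymp\max_k|v_k|,\qquad \|v\|_1\asymp\sum_k\mu_k|v_k|,\qquad \|v\|^2\asymp\sum_k\mu_k|v_k|^2,$$

$$h\sum_{n,j}w_{nj}|v_{nj}|\le C\|v\|_1,\qquad h\sum_{n,j}w_{nj}|v_{nj}|^2\le C\|v\|^2. \tag{9}$$

Moreover, every smooth function has an approximant in $\mathcal S_h$ with uniform error $\mathcal O(h^p)$, see [4].

Applying the integrator to $\int u^Tv\,dt$ gives the bilinear form

$$(u,v)_h=h\sum_{n,j}b_jw_{nj}\,u_{nj}^Tv_{nj}.$$

Since weights may be zero or negative, we need the following stability condition:

**(S)** There is $\beta>0$ such that $(v,v)_h\ge\beta\|v\|^2$ for all $v\in\mathcal S_h$ and all small $h$.

It does not involve $f$ or $\varphi$, and it can always be met. Define the *merged weights* by adding the $b_j$ whose nodes coincide modulo one.

**Lemma 3.1 (Stability of the quadrature).** *Condition (S) holds for every sufficiently large $M$. If all merged weights are nonnegative and $\nu$ of them are positive, then it holds whenever $M\nu\ge2$.*

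**Proof:** On a knot interval $I$, Markov's inequality and (5) bound the variation of $w|v|^2$ by

$$C\max_Iw\,\max_I|v|^2\le CH^{-1}\int_Iw|v|^2,$$

with constants independent of $M$. For each $j$, the Riemann sum over the points $\tau_{nj}\in I$ differs from the integral by at most $h$ times this variation. Thus $|(v,v)_h-\|v\|^2|\le CM^{-1}\|v\|^2$, which proves the first claim.

In the second case, there are fixed numbers $0\le\xi_1<\xi_2<1$ such that all points $(k+\xi_1)H$ and $(k+\xi_2)H$ carry positive merged weights. Consider $r$ consecutive knot intervals, rescaled to $[0,r]$. They contain $2r$ such points. Discarding the first leaves $x_1<\dots<x_{2r-1}$ with $i-r<x_i<i$. By the Schoenberg-Whitney theorem [4], a spline on $[0,r]$ is determined by its values at these points. The points have a fixed positive distance from $0$ and $r$, so the values of $w$ there are comparable to its maximum over the $r$ intervals. Hence their contribution to $(v,v)_h$ dominates a fixed multiple of $\int w|v|^2$ over these intervals. Summation over all such groups of intervals gives (S). □

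Thus one may take $M=1$ for the classical Runge-Kutta method and $M=2$ for linear multistep methods. For a linear functional $l$ on $\mathcal S_h$, we write $l(\psi_k)$ for the vector of its derivatives with respect to $v_k$, and we set

$$|l|_*=\max_k|l(\psi_k)|/\mu_k .$$

**Lemma 3.2 (Stability in the maximum norm).** *Assume (S), and let $Q(\tau)$ be smooth, symmetric and positive definite on $[0,1]$. Then there are $\beta',C>0$ such that, for small $h$ and all $v\in\mathcal S_h$,*

$$(Qv,v)_h\ge\beta'\|v\|^2,\qquad \|v\|_\infty\le C\,|(Qv,\cdot)_h|_* .$$

**Proof:** Let $Q_k$ be a value of $Q$ on $\operatorname{supp}\psi_k\cap[0,1]$, and put $\tilde v=\sum Q_k^{1/2}v_k\psi_k$. Then $|\tilde v-Q^{1/2}v|\le CH\sum|v_k|\psi_k$. By (9), we get $(Qv,v)_h=(\tilde v,\tilde v)_h+\mathcal O(H)\|v\|^2$ and $\|\tilde v\|\asymp\|v\|$. This proves the first bound.

Consequently, the symmetric band matrix with blocks $(\mu_k\mu_l)^{-1/2}(Q\psi_l,\psi_k)_h$ has its spectrum in a fixed compact subset of $(0,\infty)$. By [7], the blocks of the inverse of such a matrix are bounded by $C\gamma^{|k-l|}$, where $C$ and $\gamma<1$ depend only on this set and the bandwidth. Hence

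$$|v_k|\le C\sum_l\gamma^{|k-l|}(\mu_l/\mu_k)^{1/2}\,|(Qv,\cdot)_h|_*,$$

and the sum is bounded by (8). □

## 4 Reverse mode of AD and the discrete gradient

Let $D_n$ be the block diagonal matrix with blocks $w_{nj}f_y^T$. Here and in the algorithm below, derivatives of $f$ are evaluated at $(\tau_{nj},Y_{nj},u_{nj})$. The reverse mode applied to Algorithm 1, with exact differentiation of the stage equations, takes the following form.

**Algorithm 2: Reverse differentiation of the state equation**

> $\bar z_{N+n_0}=\ell\,\nabla\varphi(y_h),\qquad \bar u_k=0$ for all $k$
>
> For $n=N+n_0-1,\dots,-n_0$
>
> $\qquad K_n=B^T\bar z_{n+1}+hA^TD_nK_n$
>
> $\qquad \bar z_n=V^T\bar z_{n+1}+hU^TD_nK_n$
>
> $\qquad \bar u_k\mathrel{+}=h\sum_jw_{nj}\psi_k(\tau_{nj})f_u^TK_{nj}$ for all $k$

To verify this, drive the linearization of Algorithm 1 by arbitrary sources $\vartheta_{nj}$:

$$S_n=U\zeta_n+hA\Delta_n,\qquad \zeta_{n+1}=V\zeta_n+hB\Delta_n,\qquad \Delta_{nj}=w_{nj}(f_yS_{nj}+\vartheta_{nj}), \tag{10}$$

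with $\zeta_{-n_0}=0$ and $\sigma_h=\ell^T\zeta_{N+n_0}$. Substitution gives $\bar z_{n+1}^T\zeta_{n+1}-\bar z_n^T\zeta_n=h\sum_jw_{nj}K_{nj}^T\vartheta_{nj}$, and hence

$$\nabla\varphi(y_h)^T\sigma_h=h\sum_{n,j}w_{nj}K_{nj}^T\vartheta_{nj}. \tag{11}$$

For $\vartheta_{nj}=f_uv_{nj}$, the recursion (10) is the forward mode, and (11) equals $DJ_h(u)v$. In particular, $\bar u_k=DJ_h(u)\psi_k$.

The powers of $V$ are bounded. The discrete Gronwall inequality therefore shows that, for small $h$, both algorithms are well defined in a fixed $\|\cdot\|_\infty$-neighborhood of any smooth control. In this neighborhood, $Y_{nj}$, $K_{nj}$ and $y_h$ are bounded and Lipschitz continuous in the control, uniformly in $h$.

Under (S), the form $(\cdot,\cdot)_h$ is an inner product on $\mathcal S_h$. We define splines $g_h$ and $\lambda_h$, with values in $\mathbb R^m$ and $\mathbb R^d$, by

$$(g_h,v)_h=DJ_h(u)v,\qquad (\lambda_h,v)_h=h\sum_{n,j}w_{nj}K_{nj}^Tv_{nj}\qquad\text{for all }v\in\mathcal S_h. \tag{12}$$

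Thus $g_h$ is the exact gradient of the discrete objective with respect to this inner product.

The analysis rests on two lemmas. The first represents the forward and the reverse sweep by smooth functions that are flat at both ends.

**Lemma 4.1 (Smooth representation).** *Let $W$ be a power-bounded matrix with simple eigenvalue $1$, and let $We=e$, $\ell^TW=\ell^T$, $\ell^Te=1$. Let $a(h)$ and $\Phi(\tau,x,h)$ be smooth, with $\Phi=\mathcal O((\rho(\tau)+|h|)^{p-1})$ locally uniformly in $x$. Suppose that $\eta'=\ell^T\Phi(\tau,e\eta,0)$, $\eta(0)=a(0)$, has a solution on $[0,1]$. Then there is a smooth function $X(\tau,h)$ with $X(\tau,0)=e\eta(\tau)$ and the following properties.*

*(a) For $i\in\{0,1\}$, one has $X(\tau,h)=e\ell^TX(i,h)+\mathcal O((|\tau-i|+h)^p)$.*

*(b) If $x_{-n_0}=e\,a(h)+\mathcal O(h^p)$ and $x_{n+1}=Wx_n+h\Phi(\tau_n,x_n,h)+\varepsilon_n$ with $\sum|\varepsilon_n|=\mathcal O(h^p)$, then $x_n=X(\tau_n,h)+\mathcal O(h^p)$ uniformly for $-n_0\le n\le N+n_0$.*

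**Proof:** We construct $X$ as a polynomial in $h$ such that $\ell^TX(0,h)=a(h)+\mathcal O(h^{p+1})$ and

$$X(\tau+h,h)-WX(\tau,h)-h\Phi(\tau,X(\tau,h),h)=\mathcal O(h^{p+1}). \tag{13}$$

For $X=e\eta$, the left-hand side has the form $h^k\delta(\tau)+\mathcal O(h^{k+1})$ with $k=1$ and $\ell^T\delta=0$. Suppose that this holds for some $k\ge1$. Since $I-W$ is invertible on $\ker\ell^T$, there is a smooth $\chi$ with $(I-W)\chi=-\delta$ and $\ell^T\chi=0$. Adding $h^k(\chi+e\eta_k)$ to $X$ removes the term of order $h^k$, for any smooth $\eta_k$. The new coefficient of $h^{k+1}$, multiplied by $\ell^T$, equals

$$\eta_k'-\ell^T\Phi_x(\tau,e\eta,0)\,e\,\eta_k+\text{a known smooth function}.$$

We set this to zero and take for $\eta_k(0)$ the $k$-th Taylor coefficient of $a$. After $p$ steps, (13) holds.

To prove (a), expand $X(i+\xi h,h)=\sum_{k<p}h^kP_k(\xi)+\mathcal O(h^p)$ with polynomials $P_k$. For bounded $\xi$, the term $h\Phi$ in (13) is $\mathcal O(h^p)$. Therefore $P_k(\xi+1)=WP_k(\xi)$. The polynomial $\ell^TP_k$ is then periodic and hence constant. The polynomial $P_k-e\ell^TP_k$ satisfies the same recursion and takes values in $\ker\ell^T$. Its leading coefficient is a fixed vector of $W$ in $\ker\ell^T$, so this polynomial vanishes. Thus $P_k(\xi)=e\ell^TP_k(0)$. The two functions in (a) therefore have the same Taylor polynomial of degree $p-1$ at $(i,0)$.

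By (a), we have $x_{-n_0}-X(\tau_{-n_0},h)=\mathcal O(h^p)$. Now (b) follows from (13) and the discrete Gronwall inequality. □

The second lemma says that a B-spline does not distinguish between the different nodes of the method.

**Lemma 4.2 (Sampling of B-splines).** *Let $1\le q\le r$, $\Phi\in W^{q,\infty}(\mathbb R)$ and $c\in\mathbb R$. Then*

$$\Big|h\sum_{n\in\mathbb Z}(\Phi\psi_k)((n+c)h)-\int_{\mathbb R}\Phi\psi_k\,d\tau\Big|\le Ch^{q+1}\|\Phi^{(q)}\|_{L^\infty(\operatorname{supp}\psi_k)}.$$

**Proof:** The Fourier transform of $\psi$ has zeros of order $r$ at the nonzero multiples of $2\pi$. Since $H/h$ is an integer, the Poisson summation formula shows that the left-hand side vanishes for polynomials $\Phi$ of degree less than $r$. For general $\Phi$, subtract a Taylor polynomial of degree $q-1$. □

We can now determine the order of the gradient.

**Theorem 4.3 (Convergence of the reverse mode gradient).** *Assume (P) and $r\ge p\ge2$. Let $u$ be a smooth control with gradient $g$ and adjoint $\lambda$. Apply Algorithms 1 and 2 to $u_h\in\mathcal S_h$, where $h$ and $\|u_h-u\|_\infty$ are sufficiently small. Then*

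$$|DJ_h(u_h)-(g,\cdot)_h|_*\le C(h^p+\|u_h-u\|_\infty). \tag{14}$$

*If (S) holds as well, then*

$$\|g_h-g\|_\infty+\|\lambda_h-\lambda\|_\infty\le C(h^p+\|u_h-u\|_\infty). \tag{15}$$

**Proof:** By the Lipschitz continuity noted above and (9), it suffices to prove (14) with $u$ in place of $u_h$. We proceed in four steps.

*Step 1: smooth stage values.* Eliminate the stages from Algorithm 1 and replace $w^+$ by the smooth function $w$. The replacement changes a bounded number of steps by $\mathcal O(h^p)$. Hence Lemma 4.1 applies with $W=V$, $a=y^0$ and $\eta=y$. It represents $z_n$, and thereby $Y_n$ and $y_h$, by smooth functions up to $\mathcal O(h^p)$.

Insert these functions and $w$ into Algorithm 2. This perturbs the terminal value by $\mathcal O(h^p)$ and the steps by a total of $\mathcal O(h^p)$. After reversing time, Lemma 4.1 applies again, now with $W=V^T$, with $e$ and $\ell$ interchanged, and with

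$$\Phi=U^TD(I-hA^TD)^{-1}B^Tx,$$

where $D$ is the smooth counterpart of $D_n$. By (7), the limit equation is the adjoint equation in (2).

After shifting the time argument by $c_jh$, we obtain smooth functions $\mathcal Y_j,\mathcal K_j$ with

$$Y_{nj}=\mathcal Y_j(\tau_{nj},h)+\mathcal O(h^p),\qquad K_{nj}=\mathcal K_j(\tau_{nj},h)+\mathcal O(h^p),$$

$$\mathcal Y_j(\tau,0)=y(\tau),\qquad \mathcal K_j(\tau,0)=b_j\lambda(\tau). \tag{16}$$

Near an end point $i\in\{0,1\}$, the terms of the stage equations that contain $A$ are $\mathcal O((\rho+h)^p)$. Since $Ue=\mathbf 1$ and $B^T\ell=b$, Lemma 4.1(a) gives

$$\mathcal Y_j=y_i(h)+\mathcal O((\rho+h)^p),\qquad \mathcal K_j=b_j\lambda_i(h)+\mathcal O((\rho+h)^p), \tag{17}$$

where $y_i(h)$ and $\lambda_i(h)$ depend neither on $j$ nor on $\tau$.

Define the stage errors and their sum by

$$E_j(\tau,h)=f_u(\tau,\mathcal Y_j(\tau,h),u(\tau))^T\mathcal K_j(\tau,h)-b_jg(\tau),\qquad E=\sum_jE_j .$$

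Then $E_j(\tau,0)=0$. By (11), every direction $v$ satisfies

$$DJ_h(u)v-(g,v)_h=h\sum_{n,j}w_{nj}\,v_{nj}^T\big(E_j(\tau_{nj},h)+\mathcal O(h^p)\big). \tag{18}$$

*Step 2: the sum is small.* Fix $v\in C_c^\infty(0,1)$, which is also a smooth function of $t$. The forward mode (10), together with Algorithm 1, is Algorithm 1 applied to the system for $(y,\sigma)$. Thus (P) gives $DJ_h(u)v=DJ(u)v+\mathcal O(h^p)$. The sums over $n$ in $(g,v)_h$ and in (18) are rectangle rules for smooth functions of compact support, whose derivatives are bounded uniformly in $h$. They equal the corresponding integrals up to $\mathcal O(h^p)$. Hence

$$\int_0^1w\,v^TE(\cdot,h)\,d\tau=\mathcal O(h^p).$$

Since $E$ is smooth and $v$ is arbitrary, $\partial_h^kE(\tau,0)=0$ for $k<p$ and $0<\tau<1$. By continuity and Taylor's theorem,

$$E(\tau,h)=\mathcal O(h^p)\quad\text{uniformly on }[0,1]. \tag{19}$$

*Step 3: each term is flat at the ends.* By (17), near an end point we have $E_j=b_jG+\mathcal O((\rho+h)^p)$ with a function $G$ independent of $j$. Summing over $j$ and using (19) shows that $G=\mathcal O((\rho+h)^p)$. Thus $E_j$ vanishes to order $p$ at $(0,0)$ and $(1,0)$. The smooth function $\tilde E_j=E_j/h$ therefore satisfies

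$$|\partial_\tau^k\tilde E_j|\le C(\rho+h)^{p-1-k}\qquad(0\le k\le p-1,\ 0\le\tau\le1).$$

Moreover, $|w^{(k)}|\le C\rho^{p-1-k}$ for these $k$. Hence $w^+\tilde E_j(\cdot,h)$ belongs to $W^{p-1,\infty}(\mathbb R)$, and Leibniz' rule gives

$$|\partial_\tau^{p-1}(w^+\tilde E_j)|\le C(\rho+h)^{p-1}. \tag{20}$$

*Step 4: testing with B-splines.* Apply Lemma 4.2 with $q=p-1$ to $w^+\tilde E_j$ and multiply by $h$. By (20) and (8),

$$h\sum_nw_{nj}\psi_k(\tau_{nj})E_j(\tau_{nj},h)=\int_0^1w\psi_kE_j\,d\tau+\mathcal O(h^p\mu_k).$$

After summation over $j$, the integral is $\mathcal O(h^p\mu_k)$ by (19). Together with (18) and (9), this proves (14).

Let $g_I\in\mathcal S_h$ approximate $g$ with error $\mathcal O(h^p)$. Then (14) bounds $|(g_h-g_I,\cdot)_h|_*$, and Lemma 3.2 with $Q=I$ gives the estimate for $g_h$. Finally, replace $f$ by $f+\tilde u$ with an additional control $\tilde u=0$. The continuous and the discrete gradient with respect to $\tilde u$ are $\lambda$ and $\lambda_h$. This proves (15). □

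For a linear multistep method there is only one stage, so that $E_1=E$. The last argument and (19) then show that the raw adjoint values satisfy

$$K_{n1}=\lambda(\tau_{n1})+\mathcal O(h^p+\|u_h-u\|_\infty)$$

at all nodes in $(0,1)$, including those next to the end points.

## 5 Convergence of the discrete optimal controls

Let $u^*$ be a regular minimizer with state $y^*$, adjoint $\lambda^*$ and $Q=(\lambda^*)^Tf_{uu}$. Differentiating Algorithm 1 twice leads to (10) with sources given by $f''$. Hence (11) yields

$$D^2J_h(u)(v,\tilde v)=\nabla^2\varphi\,[\sigma_h,\tilde\sigma_h]+h\sum_{n,j}w_{nj}K_{nj}^Tf''[(S_{nj},v_{nj}),(\tilde S_{nj},\tilde v_{nj})], \tag{21}$$

where $S,\sigma_h$ and $\tilde S,\tilde\sigma_h$ are the forward mode quantities for $v$ and $\tilde v$. For splines, Gronwall's inequality and (9) give $|S_{nj}|+|\sigma_h|\le C\|v\|_1$. These quantities are also Lipschitz continuous in $u$, with constant $C\|v\|_1$.

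Put $\langle v,\tilde v\rangle=h\sum w_{nj}|v_{nj}||\tilde v_{nj}|$. By (9), we have $\langle v,v\rangle\le C\|v\|^2$ and $\langle v,\psi_k\rangle\le C\mu_k\|v\|_\infty$. Let $\mathcal A_h$ be the restriction of $D^2J_h(u^*)$ to $\mathcal S_h$, and let $\mathcal C_h$ collect the terms of (21) at $u^*$ that do not contain $f_{uu}$. Using (16), we obtain

$$\mathcal A_h(v,\tilde v)=(Qv,\tilde v)_h+\mathcal C_h(v,\tilde v)+\mathcal O(h)\langle v,\tilde v\rangle,\qquad |\mathcal C_h(v,\tilde v)|\le C\|v\|_1\|\tilde v\|_1. \tag{22}$$

For $u$ near $u^*$, we have furthermore

$$|D^2J_h(u)(v,\tilde v)-\mathcal A_h(v,\tilde v)|\le C\|u-u^*\|_\infty\big(\langle v,\tilde v\rangle+\|v\|_1\|\tilde v\|_1\big). \tag{23}$$

Since $M$ is fixed, $(v,v)_h$ need not approach $\|v\|^2$ for oscillating splines. Nevertheless, coercivity is inherited.

**Lemma 5.1 (Stability of the discrete Hessian).** *Assume (S). There are $\alpha',C>0$ such that, for small $h$ and all $v\in\mathcal S_h$,*

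$$\mathcal A_h(v,v)\ge\alpha'\|v\|^2,\qquad \|v\|_\infty\le C\,|\mathcal A_h(v,\cdot)|_* .$$

**Proof:** Consider a sequence $h\to0$ and $v_h\in\mathcal S_h$ with $\|v_h\|=1$ and $v_h\rightharpoonup v$ weakly in $L^2(w\,d\tau)$. By weak compactness, the first bound follows once we show $\liminf\mathcal A_h(v_h,v_h)\ge\min\{\alpha,\beta'\}$, with $\beta'$ from Lemma 3.2.

First, we claim that for every $j$ and every piecewise continuous $\chi$,

$$h\sum_nw_{nj}\,\chi(\tau_{nj})^Tv_h(\tau_{nj})\to\int_0^1w\,\chi^Tv\,d\tau. \tag{24}$$

For smooth $\chi$, apply Lemma 4.2 with $q=1$ to $w^+\chi$. With $\rho_k=\rho(kH)$, the sum differs from $\int w\chi^Tv_h$ by at most

$$Ch^2\sum_k|v_{h,k}|(\rho_k+H)^{p-2}\le Ch^2\Big(\sum_kH^{-1}(\rho_k+H)^{p-3}\Big)^{1/2}\le Ch^{1/2}.$$

Here we used (8), (9) and the Cauchy-Schwarz inequality. The general case follows by approximating $\chi$ in $L^2$ and using (9).

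Second, consider (10) for the direction $v_h$. We have $h\sum_n|\Delta_n|^2\le C$ and hence $h|\Delta_n|\le Ch^{1/2}$. By strong stability, $V^n-e\ell^T$ decays geometrically. Therefore

$$S_{nj}=\sigma_n+\mathcal O(h^{1/2}),\qquad \sigma_n=\ell^T\zeta_n=h\sum_{i<n}b^T\Delta_i .$$

The values $\sigma_n$ satisfy a uniform Hölder condition with exponent $1/2$ in $\tau_n$. By the Arzelà-Ascoli theorem and (24), they converge uniformly to the solution $\sigma$ of (2) for the direction $v$. Using (16) and (24) once more, we conclude that

$$\mathcal C_h(v_h,v_h)\to D^2J(u^*)(v,v)-\int_0^1w\,v^TQv\,d\tau. \tag{25}$$

Third, let $\chi$ be smooth and let $\chi_h\in\mathcal S_h$ converge uniformly to $\chi$. Lemma 3.2 gives

$$(Qv_h,v_h)_h\ge\beta'\|v_h-\chi_h\|^2+2(Q\chi_h,v_h)_h-(Q\chi_h,\chi_h)_h .$$

We pass to the limit by (24) and then let $\chi\to v$ in $L^2(w\,d\tau)$. This yields

$$\liminf\,(Qv_h,v_h)_h\ge\beta'(1-\|v\|^2)+\int_0^1w\,v^TQv\,d\tau .$$

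Together with (22), (25) and (4), we obtain $\liminf\mathcal A_h(v_h,v_h)\ge\beta'(1-\|v\|^2)+\alpha\|v\|^2$. Since $\|v\|\le1$, the first bound follows.

For the second bound, let $v\in\mathcal S_h$ and $\varepsilon=|\mathcal A_h(v,\cdot)|_*$. Then $\alpha'\|v\|^2\le C\varepsilon\|v\|_1\le C\varepsilon\|v\|$, so that $\|v\|_1\le C\varepsilon$. Now (22) gives $|(Qv,\cdot)_h|_*\le C(\varepsilon+h\|v\|_\infty)$. Lemma 3.2 completes the proof for small $h$. □

We are now in a position to prove the main result.

**Theorem 5.2 (Order of the discrete optimal control).** *Consider Algorithm 1 for a consistent and strongly stable general linear method, with the change of time (5) and splines of order $r\ge p\ge2$. Let $M$ be such that (S) holds, as is the case for all sufficiently large $M$. Then the following statements are equivalent.*

*(i) The forward integration has order $p$, that is, (P) holds.*

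*(ii) For every problem (1) and every regular minimizer $u^*$, there are $\varepsilon,C>0$ with the following property. For small $h$, the restriction of $J_h$ to $\mathcal S_h$ has exactly one stationary point $u_h$ in*

$$\mathcal B=\{u\in\mathcal S_h:\|u-u^*\|_\infty\le\varepsilon\}.$$

*This point minimizes $J_h$ over $\mathcal B$ and satisfies*

$$\|u_h-u^*\|_\infty\le Ch^p .$$

*If these statements hold, then the quantities computed at $u_h$ also satisfy*

$$\|\lambda_h-\lambda^*\|_\infty+|y_h-y^*(t_f)|+|J_h(u_h)-J(u^*)|\le Ch^p .$$

**Proof:** Assume (i), and define $T(u)=u-\mathcal A_h^{-1}DJ_h(u)$ on $\mathcal B$. By (23),

$$|(D^2J_h(u)-\mathcal A_h)(v,\cdot)|_*\le C\varepsilon\|v\|_\infty\qquad(u\in\mathcal B).$$

Lemma 5.1 shows that $T$ has Lipschitz constant at most $1/2$ in the maximum norm if $\varepsilon$ is small. This choice of $\varepsilon$ is independent of $h$.

Let $u_I\in\mathcal S_h$ approximate $u^*$ with error $\mathcal O(h^p)$. The gradient at $u^*$ vanishes, so (14) gives $|DJ_h(u_I)|_*\le Ch^p$. Thus $\|T(u_I)-u_I\|_\infty\le Ch^p$, and $T$ maps $\mathcal B$ into itself for small $h$. Its unique fixed point $u_h$ satisfies $\|u_h-u_I\|_\infty\le2Ch^p$. By (23) and Lemma 5.1, the function $J_h$ is strictly convex on $\mathcal B$ if $\varepsilon$ is small. Hence $u_h$ is its minimizer there. This proves (ii). The bound for $\lambda_h$ is (15). The bounds for $y_h$ and $J_h(u_h)$ follow from (P) and the Lipschitz dependence on the control.

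Conversely, assume (ii). Let $dy/dt=f(t,y)$ be a smooth initial value problem, and let $y^{(i)}$ be a component of $y$. Add a scalar control and two states with

$$\frac{dx_1}{dt}=u,\qquad \frac{dx_2}{dt}=\frac{u^2}2,\qquad x(0)=0,$$

and take $\varphi=x_2+x_1y^{(i)}$. The constant $u^*=-y^{(i)}(t_f)$ is a regular minimizer. Algorithm 1 gives

$$J_h(u)=\tfrac12(u,u)_h+y_h^{(i)}(1,u)_h .$$

By (S), the only stationary point is the constant $u_h=-y_h^{(i)}$. Hence (ii) implies (P). □

No adjoint order condition and no sign condition enters this theorem. For example, it applies with $M=2$ to the Adams methods of every order $p\ge2$ and to the BDF methods of orders two to six. It also applies, for sufficiently large $M$, to Butcher's explicit five-stage method of effective order five [5]. This method therefore yields optimal controls of order five, although no explicit five-stage method has classical order five.

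## 6 Order reduction on uniform grids

We now omit the change of time. Let $t_f=1$, and let the integrator run in the usual way on the grid $t_n=nh$, $0\le n\le N$, with output $y_N$. For an integer $q\ge1$, consider the test problem

$$\text{Minimize } y_2(1)\quad\text{s.t.}\quad \frac{dy_1}{dt}=u,\quad \frac{dy_2}{dt}=t^{q-1}y_1+\frac{u^2}2,\quad y(0)=0. \tag{26}$$

It has the regular minimizer $u^*(t)=(t^q-1)/q$. We treat two classes of methods.

**(M)** The method is a strongly stable linear multistep method of exact order $p\ge2$. It is started by a Runge-Kutta method with nodes in $[0,1]$. In this case we put $q=1$.

**(R)** The method is a Runge-Kutta method of order $p$ with nodes $c=A\mathbf 1$ in $[0,1]$. Put

$$\delta_j^{(k)}=\sum_lb_lc_l^{k-1}a_{lj}-\frac{b_j(1-c_j^k)}k .$$

We require an integer $q$ with $1\le q<p$ such that $\sum_{j:\,c_j=\xi}\delta_j^{(k)}=0$ for all $k<q$ and all $\xi$, while

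$$\delta^*=\sum_j\delta_j^{(q)}c_j^{p-q}\ne0.$$

Table 1 lists examples, obtained by inserting the coefficients. The first and the third are the schemes (c) and (d) of [22].

**Table 1** Orders with spline controls: at most $q$ on the uniform grid, and $p$ after the change of time with the stated $M$

| Method | Nodes $c_j$ | $q$ | $\delta^*$ | $p$ | $M$ |
|---|---|---|---|---|---|
| Ralston | $0,\frac12,\frac34$ | 1 | $-1/48$ | 3 | 1 |
| Kutta | $0,\frac12,1$ | 2 | $1/24$ | 3 | 1 |
| Classical Runge-Kutta | $0,\frac12,\frac12,1$ | 3 | $1/144$ | 4 | 1 |
| Class (M) | $1$ | 1 | – | $p$ | 2 |

A *linear parametrization* of a scalar control is any family of linear spaces $\mathcal V_h$ of vectors $(u_x)$, with one entry for each node $x$ at which the integrator reads the control. This includes independent stage controls and all linear interpolation schemes.

**Theorem 6.1 (Order barrier on uniform grids).** *Consider a method of class (M) or (R) on the uniform grid.*

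*(a) There is no linear parametrization such that, for every problem (1) with a scalar control and every regular minimizer $u^*$, the restriction of $J_h$ to $\mathcal V_h$ has stationary points with $\max_x|u_x-u^*(x)|=\mathcal O(h^p)$.*

*(b) Let the controls be splines of order $r\ge p$ with knots at every $M$-th grid point, where $M$ is fixed. There is $c>0$ such that, for small $h$, every stationary point for (26) satisfies $\|u_h-u^*\|_\infty\ge ch^q$. Moreover, some spline $v\ne0$ satisfies $|DJ_h(u^*)v|\ge ch^q\|v\|_{L^1}$, although $DJ(u^*)=0$.*

**Proof:** For (26), the discrete objective is a linear function plus $\frac12\sum_x\pi_xu_x^2$, with weights $|\pi_x|\le Ch$. Thus

$$DJ_h(u)v=\sum_x\pi_x(u_x-u^*(x))v_x+\Lambda_h(v),\qquad \Lambda_h=DJ_h(u^*). \tag{27}$$

We first show that $|\Lambda_h(v)|\le Ch\max_x|v_x|$, and that every smooth $v$ vanishing on $[0,1/2]$ satisfies

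$$\Lambda_h(v)=c_0h^pv^{(p-q-1)}(1)+\mathcal O(h^{p+1}),\qquad c_0\ne0. \tag{28}$$

In case (R), put $t_{nj}=t_n+c_jh$. The quadrature rule integrates $t^{q-1}$ exactly, so that

$$\frac1h\frac{\partial J_h}{\partial u_{nj}}=b_ju_{nj}+b_j\frac{1-t_{n+1}^q}q+h\sum_lb_la_{lj}t_{nl}^{q-1}.$$

At $u^*$, the right-hand side equals $\sum_{k=1}^q\binom{q-1}{k-1}t_n^{q-k}h^k\delta_j^{(k)}$. This gives the bound on $\Lambda_h$. If $v$ consists of samples of a function, the terms with $k<q$ cancel, and

$$\Lambda_h(v)=h^{q+1}\sum_{n,j}\delta_j^{(q)}v(t_{nj}). \tag{29}$$

For $k<p-q$, the classical order conditions give

$$\sum_j\delta_j^{(q)}c_j^k=\frac1{(k+1)(q+k+1)}-\frac1q\Big(\frac1{k+1}-\frac1{q+k+1}\Big)=0 .$$

Taylor expansion in (29) and summation over $n$ now yield (28) with $c_0=\delta^*/(p-q)!$.

In case (M), write the method as $\sum_i\alpha_iy_{n-i}=h\sum_i\beta_if_{n-i}$, and put

$$\kappa(z)=\frac{\sum_i\beta_iz^i}{\sum_i\alpha_iz^i}=\sum_{i\ge0}\kappa_iz^i .$$

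After the starting phase, the value $f_n$ enters $y_{n+i}$ with the weight $h\kappa_i$. For $n=N-i$, we therefore have

$$\frac{\partial J_h}{\partial u_n}=h\kappa_iu_n+h^2\sum_{l=0}^i\kappa_l\kappa_{i-l}.$$

Since $u^*(t_n)=-ih$, every $v$ that vanishes in the starting phase satisfies

$$\Lambda_h(v)=h^2\sum_i\delta_iv_{N-i},\qquad\text{where}\quad \sum_{i\ge0}\delta_iz^i=\kappa(z)^2-z\kappa'(z). \tag{30}$$

The finitely many derivatives that belong to the starting phase are $\mathcal O(h)$. Exact order $p$ means that $\kappa(e^{-x})=x^{-1}+c_px^{p-1}+\mathcal O(x^p)$ with $c_p\ne0$. Hence

$$\sum_i\delta_ie^{-ix}=\kappa(e^{-x})^2+\frac d{dx}\kappa(e^{-x})=(p+1)c_px^{p-2}+\mathcal O(x^{p-1}). \tag{31}$$

In particular, the rational function in (30) has no pole at $z=1$. By strong stability, it has no other pole in the closed unit disc, so the $\delta_i$ decay geometrically. This gives the bound on $\Lambda_h$. Taylor expansion of $v$ at $t=1$ and (31) yield (28) with $c_0=(p+1)c_p$.

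To prove (a), suppose that such a parametrization exists. Every smooth $v$ is a regular minimizer of the problem with $dy/dt=(u-v(t))^2/2$ and $\varphi=y$. Hence $\mathcal V_h$ contains a vector $v_h$ that differs from the samples of $v$ by $\mathcal O(h^p)$. Let $v$ vanish on $[0,1/2]$, and insert $v_h$ into the stationarity condition for (26). We have $\Lambda_h(v_h)=\Lambda_h(v)+\mathcal O(h^{p+1})$. Dividing (27) by $h^p$ and letting $h\to0$ gives

$$|c_0|\,|v^{(p-q-1)}(1)|\le C\int_0^1|v|\,dt,$$

with $C$ independent of $v$. This is false for functions concentrated near $t=1$.

To prove (b), let $R$ be a multiple of $M$, and take the spline $v(t)=((t-1)/h+R)_+^{r-1}$. For small $h$, formulas (29) and (30) give $\Lambda_h(v)=h^{q+1}\Sigma_R$, where, respectively,

$$\Sigma_R=\sum_{n=0}^{R-1}\sum_j\delta_j^{(q)}(n+c_j)^{r-1}\qquad\text{or}\qquad \Sigma_R=\sum_{i=0}^{R}\delta_i(R-i)^{r-1}.$$

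In the first case, the inner sum is a polynomial in $n$ with leading coefficient $\binom{r-1}{p-q}\delta^*\ne0$. In the second case, (31) shows that $\Sigma_R$ differs by an exponentially small term from a nonzero polynomial in $R$. Thus we can fix $R$ with $\Sigma_R\ne0$. Since $\|v\|_{L^1}\le Ch$ and $\sum_x|\pi_xv_x|\le Ch$, both assertions follow from (27). □

## 7 Conclusion

We have analyzed the recursive discretization with spline controls after a change of time that vanishes at both ends. For smooth unconstrained problems, strongly stable general linear methods and a stable choice of the knot spacing, the order of the discrete optimal control near regular minimizers is decided by the forward integration alone. The gradient delivered by the reverse mode of AD has the same order. In this setting, one need not choose between an exact derivative of the discrete objective and an accurate approximation of the continuous gradient, a choice left open in [22].

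On uniform grids, the two requirements do conflict for the methods of Section 6. The obstruction is a boundary term of the discrete gradient, which no linear parametrization of the control can remove.

Our estimates are asymptotic. Their constants depend on derivatives of $f$ and $w$, so they are not uniform for stiff problems, and the choice of $\omega$ may matter at moderate step sizes. Weakly stable methods and automatic step size selection are not covered. Neither are constraints, for which the optimal control is usually not smooth [8, 13]. It remains to be examined whether flattening the time variable at each junction point gives a corresponding result.
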